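# Randomized Buyback with Discrete Concave Valuation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the buyback problem, elements are selected online, and a selected element can be canceled at a fixed cost $c$. For monotone M$^\natural$-concave valuations on matroids that are worth at least $\ell$ per element, Fukuda, Shioura, and Tokuyama found the optimal deterministic competitive ratio, which grows linearly in $c/\ell$. We give a randomized algorithm for the same problem. Against an oblivious adversary, its ratio is strictly smaller for all $c,\ell>0$, and it is less than $\ln(1+c/\ell)+2.1$. This is optimal up to an additive $1.1$, since we show that every randomized algorithm has ratio greater than $\ln(1+c/\ell)+1$. For linear valuations on matroids we determine the randomized ratio exactly. We also obtain the optimal deterministic ratio for non-uniform costs revealed online, provided that the cost of each feasible set is at most a known multiple of its value.

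*Keywords:* buyback problem, randomized online algorithm, discrete concave function, gross substitutes valuation, matroid

## 1. Introduction

The buyback problem is an online selection problem in which an acceptance can be revoked for a fee. When the fee is a constant, the best deterministic algorithms are known for both linear and discrete concave valuations. This paper shows that randomization improves on them for every value of the fee, and that it reduces the dependence on the fee from linear to logarithmic.

### 1.1. Model of Nonlinear Buyback Problem

We use the model of Fukuda, Shioura, and Tokuyama [9]. Let $\mathcal F\subseteq 2^N$ be the family of independent sets of a matroid on a finite set $N$. Let $v:\mathcal F\to\mathbb R$ be nondecreasing, with $v(\emptyset)=0$.

The elements of $N$ arrive one at a time, and each must be accepted or rejected on arrival. An accepted element may be canceled later at cost $c>0$. Rejections and cancellations are final, and the set held must always belong to $\mathcal F$. The *payoff* is the value of the final set minus the total cancellation cost.

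The algorithm has oracle access to $\mathcal F$ and $v$ on the elements that have arrived, and it does not know $|N|$. It knows $c$ and a number $\ell>0$ such that
$$v(X)\ge \ell|X|\qquad(X\in\mathcal F).\tag{1.1}$$

Put $\mathrm{OPT}=\max_{X\in\mathcal F}v(X)$. An algorithm has *competitive ratio* $r$ if $r\cdot\mathbb E[\text{payoff}]\ge\mathrm{OPT}$ on every instance. The instance and its arrival order are fixed in advance, that is, the adversary is oblivious.

The best known ratio for this problem is
$$r^*(\ell,c)=1+\frac{c+\sqrt{c^2+4\ell c}}{2\ell}>1+\frac c\ell .$$

**Theorem 1.1** ([9, 11]). *If $v$ is M$^\natural$-concave, there is a deterministic algorithm with competitive ratio $r^*(\ell,c)$. No deterministic algorithm does better, even for linear $v$ and $\mathcal F=\{X\mid |X|\le1\}$.*

### 1.2. Our Result

#### 1.2.1. Buyback Problem with Discrete Concave Valuations

Let $\Lambda(x)=x$ for $0<x\le1$, and $\Lambda(x)=1+\ln x$ for $x>1$. The equation
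$$\frac{2}{\beta(1+\beta)}=1+\Lambda\!\left(\frac{c}{\ell(1-\beta^2)}\right)\tag{1.2}$$
has a unique root $\beta\in(0,1)$, because its left side decreases from $\infty$ to $1$ while its right side increases and exceeds $1$. Let $\hat r(\ell,c)$ be the common value of the two sides at the root. Our main result is the following.

**Theorem 1.2.** *In the model of Section 1.1 with M$^\natural$-concave $v$, there is a randomized algorithm with competitive ratio $\hat r(\ell,c)$. For all $\ell,c>0$,*
$$\hat r(\ell,c)<r^*(\ell,c)\qquad\text{and}\qquad \hat r(\ell,c)<\ln(1+c/\ell)+2.1 .$$
*If $c/\ell\le(\sqrt5-1)/2$, the algorithm uses only one fair random bit.*

In particular, the theorem covers monotone gross substitutes valuations under a cardinality constraint.

For linear valuations, randomized algorithms can be built by rounding the weights of elements to a random grid. A nonlinear valuation has no such weights. We instead simulate two solutions, couple them through the value of their union, and follow one of them at random. We also impose a random price on elements that would enlarge the solution.

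#### 1.2.2. Lower Bounds and Linear Valuations

Define $\theta>0$ and $r_{\rm lin}$ by
$$\theta-1+e^{-\theta}=\ln(1+c/\ell),\qquad r_{\rm lin}(\ell,c)=\frac{\theta}{1-e^{-\theta}}.\tag{1.3}$$
Since $r_{\rm lin}>1$ and $r_{\rm lin}=\theta+r_{\rm lin}e^{-\theta}$, we have $r_{\rm lin}>\ln(1+c/\ell)+1$.

**Theorem 1.3.** *The following hold in the model of Section 1.1.*

(i) *No randomized algorithm has competitive ratio less than $r_{\rm lin}(\ell,c)$, even for linear $v$ and $\mathcal F=\{X\mid |X|\le1\}$.*

(ii) *If $c/\ell\le(\sqrt5-1)/2$, no algorithm using one fair random bit has competitive ratio less than $\hat r(\ell,c)$, even in the same special case.*

(iii) *For linear valuations on arbitrary matroids, there is a randomized algorithm with competitive ratio $r_{\rm lin}(\ell,c)$.*

Thus Theorem 1.2 is within an additive $1.1$ of the optimum for all $\ell$ and $c$. Some rounded values are shown below.

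| $c/\ell$ | 0.1 | 1 | 10 | 100 | 1000 |
|---|---|---|---|---|---|
| deterministic optimum $r^*$ | 1.37 | 2.62 | 11.92 | 101.99 | 1002.00 |
| our ratio $\hat r$ | 1.32 | 2.36 | 4.42 | 6.67 | 8.94 |
| lower bound $r_{\rm lin}$ | 1.25 | 1.90 | 3.48 | 5.63 | 7.91 |

#### 1.2.3. Buyback Problem with Non-uniform Costs

The concluding remarks of [9] leave open the case where element $i$ has its own cost $c_i\ge0$, not known in advance. We settle the deterministic ratio when a bound on cost relative to value is known. Write $c(X)=\sum_{i\in X}c_i$.

**Theorem 1.4.** *Let $v$ be M$^\natural$-concave, and let $c_i$ be revealed when $i$ arrives. In place of (1.1), suppose that a number $f>0$ with $c(X)\le f\,v(X)$ for all $X\in\mathcal F$ is known. Then there is a deterministic algorithm with competitive ratio $1+2f+2\sqrt{f(1+f)}$.*

This ratio is optimal among deterministic algorithms: Babaioff et al. [2] proved a matching lower bound for $\mathcal F=\{X\mid|X|\le1\}$ and $c_i=f\,v(\{i\})$.

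### 1.3. Related Work

Babaioff et al. [2] and Constantin et al. [3] introduced the buyback problem, with linear valuations and costs proportional to weights. Theorem 1.4 extends their deterministic bound, and its algorithm adapts their rule of favoring an accepted element over a newcomer.

Ashwinkumar and Kleinberg [1] determined the randomized ratio for proportional costs and linear valuations on matroids. We follow them in using slowly increasing inputs for the lower bounds, and random rounding followed by the greedy algorithm for Theorem 1.3(iii). Proportional costs have since been studied for online matching [4] and prophet inequalities [5].

For a constant cost, Kawase, Han, and Makino [11] found the optimal deterministic ratio for linear valuations on matroids, and [9] extended it to M$^\natural$-concave valuations. We know of no earlier randomized improvement in either setting.

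Three further ideas in our algorithm have precedents. Random reservation prices on a logarithmic scale are standard in online search [6]. Choosing between two coordinated deterministic algorithms is familiar from barely random interval scheduling [10]. Guiding local moves by an auxiliary objective is the idea of non-oblivious local search; see, e.g., [7].

## 2. M$^\natural$-concave Functions and GS Valuations

Set $v(X)=-\infty$ for $X\notin\mathcal F$, and write $X+i$ and $X-i$ for adding and deleting an element. The function $v$ is *M$^\natural$-concave* if it has the following exchange property.

**(M$^\natural$-EXC)** For all $X,Y\in\mathcal F$ and $i\in X\setminus Y$,
$$v(X)+v(Y)\le\max\Big[v(X-i)+v(Y+i),\ \max_{j\in Y\setminus X}\{v(X-i+j)+v(Y+i-j)\}\Big].$$

Adding a linear function preserves this property. Linear functions on matroids are M$^\natural$-concave. So are gross substitutes (GS) valuations and their restrictions to sets of bounded size [8, 9].

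We use two known properties of an M$^\natural$-concave function $v$.

**Proposition 2.1** ([13]). *If $X,Y\in\mathcal F$ and $|X|<|Y|$, then some $j\in Y\setminus X$ satisfies $v(X)+v(Y)\le v(X+j)+v(Y-j)$.*

**Proposition 2.2** ([12, Theorem 2.1]). *If $X,Y\in\mathcal F$ and $I\subseteq X\setminus Y$, then some $J\subseteq Y\setminus X$ satisfies*
$$v(X)+v(Y)\le v((X\setminus I)\cup J)+v((Y\setminus J)\cup I).$$

For $S\subseteq N$, put
$$F(S)=\max\{v(X)\mid X\subseteq S\}.$$
A *base* of $S$ is a maximal independent subset of $S$, and it is *optimal* if its value is $F(S)$. By monotonicity, optimal bases exist and $F=v$ on $\mathcal F$. The following facts are standard, and we include short proofs.

**Lemma 2.3.**

(i) *$F$ is nondecreasing and submodular.*

(ii) *Let $B$ be an optimal base of $S$, and let $i\notin S$. If $B+i\in\mathcal F$, then $B+i$ is an optimal base of $S+i$. Otherwise, any maximizer of $v$ among $B$ and the sets $B+i-j$ $(j\in B)$ is an optimal base of $S+i$.*

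(iii) *If $B,B'\in\mathcal F$ have the same span and $i$ lies outside it, then $v(B+i)-v(B)=v(B'+i)-v(B')$.*

*Proof.* Clearly $F$ is nondecreasing. Let $S\subseteq T$ and $i\notin T$, and let $B$ and $Y$ be optimal bases of $S$ and $T+i$. We claim that one of the sets $B'=B$, $B+i$, or $B+i-j$ $(j\in B)$ satisfies
$$v(B')-F(S)\ge F(T+i)-F(T).$$
If $i\notin Y$, take $B'=B$. Otherwise, (M$^\natural$-EXC) for $Y,B,i$ gives $v(Y)+v(B)\le v(Y')+v(B')$ for such a set $B'$ and some $Y'\subseteq T$. This proves the claim.

The claim implies (i). With $T=S$, it shows that one of the listed sets attains $F(S+i)$. If $B+i\in\mathcal F$, this set contains all the others. If not, every feasible listed set is a base of $S+i$. This proves (ii).

For (iii), apply (M$^\natural$-EXC) to $B+i$, $B'$, and $i$. Since $B+j\notin\mathcal F$ for $j\in B'\setminus B$, we get $v(B+i)+v(B')\le v(B)+v(B'+i)$. The reverse inequality follows by symmetry. $\square$

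## 3. Our Online Algorithm

We use the greedy procedure of [9] as a subroutine, and call it Greedy. It is fed elements one at a time and maintains an optimal base of the elements fed so far, as in Lemma 2.3(ii). It makes an exchange only if the value strictly increases. An element outside the current span causes no cancellation, and any other element causes at most one. It remains to decide which elements to feed.

Let $\beta$ be the root of (1.2), and put
$$D=\frac{c}{1-\beta^2},\qquad \tau=(1+\beta)D=\frac{c}{1-\beta},\qquad L=\Lambda(D/\ell)=\hat r-1 .$$

The algorithm builds two sets $S_1,S_2$ and measures their progress by
$$\Phi(S_1,S_2)=F(S_1)+F(S_2)+\beta F(S_1\cup S_2).$$
The last term rewards the two sets for containing different good elements.

The algorithm also uses a random price $p\in[0,D]$. If $D\le\ell$, then $p=0$. If $D>\ell$, then $p$ has an atom of mass $1/L$ at $0$ and density $1/(Lp)$ on $[\ell,D]$. The total mass is $(1+\ln(D/\ell))/L=1$.

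**Algorithm CoupledBuyback**

**Step 0.** Draw $p$, and independently draw $h^*$ uniformly from $\{1,2\}$. Set $Q=S_1=S_2=\emptyset$.

**Step 1.** Process each arriving element $i$ as follows.

- *Case 1: $Q+i\in\mathcal F$.* If $v(Q+i)-v(Q)\ge p$, add $i$ to $Q$, $S_1$, and $S_2$.
- *Case 2: $Q+i\notin\mathcal F$.* For $h=1$ and then $h=2$, add $i$ to $S_h$ if doing so increases the current value of $\Phi$ by at least $\tau$.

If $i$ has been added to $S_{h^*}$, feed it to Greedy and follow Greedy's decision. Otherwise reject $i$.

**Step 2.** Output the set held by Greedy. $\square$

The sets $Q,S_1,S_2$ do not depend on $h^*$. By keeping optimal bases of $S_1$, $S_2$, and $S_1\cup S_2$, the algorithm needs $O(m)$ oracle calls per element, where $m$ is the rank of the matroid. It does not need to know $m$.

An element added in Case 2 lies in the span of $Q$. Hence $Q$ is always a base of each of $S_1$, $S_2$, and $S_1\cup S_2$. By Lemma 2.3(ii) and (iii), an element $i$ arriving in Case 1 therefore satisfies
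$$F(S+i)-F(S)=v(Q+i)-v(Q)\qquad(S=S_1,\ S_2,\ S_1\cup S_2).\tag{3.1}$$

## 4. Analysis of Proposed Algorithm

### 4.1. Bounding the Optimal Value

For $q\ge0$, let
$$V(q)=\max_{X\in\mathcal F}\{v(X)-q|X|\}.$$
Then $\mathrm{OPT}=V(0)$. We bound the two parts $V(D)$ and $V(0)-V(D)$ separately.

For the sets at termination, write
$$W=F(S_1)+F(S_2),\qquad Z=F(S_1\cup S_2).$$
Let $C$ be the total number of additions made in Case 2, counted over both sets. The next three lemmas are proved in Section 4.3.

**Lemma 4.1.** *For every $p\in[0,D]$, we have $(1+\beta)V(D)\le W-(1-\beta)Z$.*

**Lemma 4.2.** *The final set $Q$ satisfies $V(0)-V(D)\le L\cdot\mathbb E[v(Q)]$.*

The third lemma controls the cancellations.

**Lemma 4.3.** *For every $p\in[0,D]$, we have $\tau C\le W+\beta Z-(2+\beta)v(Q)$.*

A large value of $Z$ weakens Lemma 4.3 but strengthens Lemma 4.1. The threshold $\tau$ is chosen so that these two effects cancel.

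### 4.2. Analysis of Competitive Ratio

Fix $p$. The payoffs for $h^*=1$ and $h^*=2$ sum to at least $W-cC$. Since $c/\tau=1-\beta$, Lemmas 4.3 and 4.1 give
$$\begin{aligned}
W-cC&\ge W-(1-\beta)\big(W+\beta Z-(2+\beta)v(Q)\big)\\
&=\beta\big(W-(1-\beta)Z\big)+(2-\beta-\beta^2)\,v(Q)\\
&\ge\beta(1+\beta)\,V(D)+\big(2-\beta(1+\beta)\big)\,v(Q).
\end{aligned}$$
Now divide by $2$ and average over $p$. Using $\beta(1+\beta)/2=1/\hat r$, the identity $\hat r-1=L$, and Lemma 4.2, we obtain
$$\hat r\cdot\mathbb E[\text{payoff}]\ge V(D)+L\cdot\mathbb E[v(Q)]\ge V(0)=\mathrm{OPT}.$$
Thus the algorithm has competitive ratio $\hat r$. We now prove the remaining assertions of Theorem 1.2.

*Comparison with $r^*$.* We have $\Lambda(x)\le x$ and $\beta^2<\beta(1+\beta)/2=1/\hat r$. Hence
$$\hat r-1\le\frac{c}{\ell(1-\beta^2)}<\frac{c}{\ell(1-1/\hat r)},$$
that is, $(\hat r-1)^2/\hat r<c/\ell$. The function $(r-1)^2/r$ is increasing for $r>1$ and equals $c/\ell$ at $r^*$. Therefore $\hat r<r^*$.

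*The logarithmic bound.* We may assume $\hat r>2.1$. Then $\beta<0.6$, and (1.2) gives $c/\ell=(1-\beta^2)e^{\hat r-2}$. We must show that $1+c/\ell>e^{\hat r-2.1}$. Since $e^{-0.1}<0.91$, it suffices to prove
$$(\beta^2-0.09)\,e^{\hat r-2}\le1 .$$
This is trivial for $\beta\le0.3$. On each of the intervals $[0.3,0.35]$, $[0.35,0.43]$, and $[0.43,0.6]$, bound the first factor at the right endpoint. Bound the second at the left endpoint, using $\hat r=2/(\beta(1+\beta))$. The three products are less than $0.75$, $0.89$, and $0.95$.

*The number of random bits.* Suppose that $c/\ell\le\beta_0:=(\sqrt5-1)/2$. At $\beta_0$, the left side of (1.2) equals $2$. The right side is at most $2$ there, because $1-\beta_0^2=\beta_0$. Hence $\beta\ge\beta_0$ and $\hat r\le2$, so $D\le\ell$. Then $p=0$, and $h^*$ is the only random choice. $\square$

### 4.3. Proofs

#### 4.3.1. Proof of Lemma 4.1

The key step is to divide an arbitrary feasible set between the two solutions.

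**Lemma 4.4.** *For any $S_1,S_2\subseteq N$ and $A\in\mathcal F$, there is a partition of $A$ into possibly empty sets $A_1,A_2$ such that*
$$F(S_1\cup A_1)+F(S_2\cup A_2)\ge v(A)+F(S_1\cup S_2).$$

*Proof.* Let $X$ be an optimal base of $S_1\cup S_2$, and put
$$I=X\setminus(A\cup S_1),\qquad K=(X\cap A)\setminus S_1 .$$
Both sets are contained in $S_2$. Proposition 2.2 gives $J\subseteq A\setminus X$ with
$$v(X)+v(A)\le v((X\setminus I)\cup J)+v((A\setminus J)\cup I).$$
Take $A_1=J\cup K$ and $A_2=A\setminus A_1$. Then
$$(X\setminus I)\cup J\subseteq S_1\cup A_1,\qquad (A\setminus J)\cup I=A_2\cup K\cup I\subseteq S_2\cup A_2,$$
and the assertion follows. $\square$

*Proof of Lemma 4.1.* Let $\Delta_h(i)$ be the increase in $\Phi$ that adding $i$ to $S_h$ would cause. By Lemma 2.3(i), it can only decrease as $S_1$ and $S_2$ grow.

At termination, $\Delta_h(i)\le\tau$ for all $i$ and $h$. Indeed:

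- If $i\in S_h$, then $\Delta_h(i)=0$.
- If $i$ was left out of $S_h$ in Case 2, then $\Delta_h(i)<\tau$ held at that time.
- If $i$ was left out in Case 1, then (3.1) shows that $\Delta_h(i)<(1+\beta)p\le\tau$ held at that time.

Let $A$ attain $V(D)$, and partition it by Lemma 4.4. Adding its elements one at a time gives
$$\Phi(S_1\cup A_1,S_2\cup A_2)\le W+\beta Z+\tau|A|.$$
By Lemma 4.4 and $F(S_1\cup S_2\cup A)\ge v(A)$, the left side is at least $Z+(1+\beta)v(A)$. Since $\tau=(1+\beta)D$, we get
$$W-(1-\beta)Z\ge(1+\beta)(v(A)-D|A|)=(1+\beta)V(D).\qquad\square$$

#### 4.3.2. Proof of Lemma 4.2

Write $Q_p$ for the final set $Q$ at price $p$. Since $v$ is nondecreasing, $Q_0$ is a base of $N$, so $v(Q_0)\ge\ell m$ by (1.1). Also $V(0)-V(q)\le qm$. Therefore
$$V(0)-V(q)\le(q/\ell)\,v(Q_0)\qquad(q\ge0).\tag{4.1}$$
If $D\le\ell$, taking $q=D$ proves the lemma.

Now suppose that $D>\ell$. Let $p>0$, and let $Y$ attain $V(p)$. We claim that $|Q_p|\ge|Y|$. Otherwise, Proposition 2.1 gives $j\in Y\setminus Q_p$ with
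$$v(Q_p+j)-v(Q_p)\ge v(Y)-v(Y-j)\ge p,$$
where the last inequality holds by the optimality of $Y$. In particular, $Q_p+j\in\mathcal F$. When $j$ arrived, the current set $Q$ was contained in $Q_p$. Thus Case 1 applied, and by submodularity the marginal value of $j$ was at least $p$. So $j$ was added to $Q$, a contradiction.

The function $V$ is piecewise linear, and $-V'(p)=|Y|$ except at finitely many points. Each addition to $Q$ raises its value by at least $p$. Hence, for almost all $p$,
$$v(Q_p)\ge p|Q_p|\ge-pV'(p).$$
Combining this with (4.1) for $q=\ell$, we obtain
$$L\cdot\mathbb E[v(Q)]=v(Q_0)+\int_\ell^D\frac{v(Q_p)}p\,dp\ge\big(V(0)-V(\ell)\big)+\big(V(\ell)-V(D)\big).\qquad\square$$

#### 4.3.3. Proof of Lemma 4.3

The potential $\Phi$ starts at $0$ and ends at $W+\beta Z$. By (3.1), the additions in Case 1 increase it by $(2+\beta)v(Q)$ in total. Each addition in Case 2 increases it by at least $\tau$. $\square$

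## 5. Lower Bounds and Linear Valuations

This section proves Theorem 1.3. Write $x^+=\max\{x,0\}$. For a nondecreasing function $y$ that vanishes on $(-\infty,0]$, put
$$P(s)=\int_{s-1}^{s}y(u)\,du-c\,(s-1)^+ .\tag{5.1}$$

### 5.1. Lower Bounds

Let $\mathcal F=\{X\mid|X|\le1\}$, and consider an algorithm with competitive ratio $r$. We may assume $r>1$. Fix $\varepsilon>0$ and present the weights $w_t=\ell+t\varepsilon$ for $t=0,1,\dots$. Every finite prefix of this sequence is an instance.

Let $n_t$ be the expected number of acceptances among $w_0,\dots,w_t$, and let $n_{-1}=0$. Competitiveness implies
$$1\le r\sum_{k\le t}(n_k-n_{k-1})\,w_k/w_t .$$
If $(n_t)$ were bounded, the right side would tend to $0$ by dominated convergence. Hence $n_t\to\infty$. Define $y(s)=w_t$ for $n_{t-1}<s\le n_t$, and $y(s)=0$ for $s\le0$.

**Lemma 5.1.** *We have $1/r\le n_0\le1$, and*
$$y(s)\le rP(s)+\varepsilon\qquad(s\ge1/r).\tag{5.2}$$

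*Proof.* After step $t$, the algorithm holds $w_k$ with probability at most $n_k-n_{k-1}$, and these probabilities sum to at most $1$. The expected weight held is therefore at most $\int_{n_t-1}^{n_t}y(u)\,du$. The expected number of cancellations is at least $(n_t-1)^+$. Hence $rP(n_t)\ge w_t$.

Clearly $n_0\le1$, and $P(s)=\ell s$ on $[0,n_0]$. It follows that $n_0\ge1/r$ and that (5.2) holds on $[1/r,n_0]$.

For $t\ge1$, the function $P$ is concave on $[n_{t-1},n_t]$, because $y(s)$ is constant in the interior of this interval and $y(s-1)$ is nondecreasing. The values at the endpoints then give $rP(s)\ge w_{t-1}=w_t-\varepsilon$ throughout the interval. $\square$

*Proof of Theorem 1.3(i).* Define $\eta>0$ by $r(1-e^{-\eta})=\eta$, and put $\sigma=\eta/r=1-e^{-\eta}$.

Multiply (5.2) by $e^{-\eta s}$ and integrate over $[1/r,T]$, where $T\ge2$. For $1/r<u\le T$, the coefficient of $y(u)$ on the right is at most
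$$r\int_u^{u+1}e^{-\eta s}\,ds=e^{-\eta u},$$
which is its coefficient on the left. As $y\ge0$, these terms may be dropped from both sides. Since $y=\ell$ on $(0,1/r]$, what remains is
$$c\int_1^T(s-1)e^{-\eta s}\,ds\le\ell\int_0^{1/r}\!\!\int_{1/r}^{u+1}e^{-\eta s}\,ds\,du+\frac{\varepsilon}{r\eta}.$$
Let $T\to\infty$ and $\varepsilon\to0$, and multiply by $\eta^2$. This gives
$$ce^{-\eta}\le\ell\big(\sigma e^{-\sigma}-e^{-\eta}(1-e^{-\sigma})\big)=\ell\,(e^{-\sigma}-e^{-\eta}).$$
Thus $\ln(1+c/\ell)\le\eta-1+e^{-\eta}$. Both $\eta-1+e^{-\eta}$ and $\eta/(1-e^{-\eta})$ are increasing in $\eta$. Hence $\eta\ge\theta$ and $r\ge r_{\rm lin}$. $\square$

*Proof of Theorem 1.3(ii).* By Section 4.2, we have $\hat r\le2$. Suppose that the algorithm uses one fair bit and that $r<\hat r$.

Every $n_t$ is then a multiple of $1/2$, and $n_0\ge1/r$ forces $n_0=1$. So $y$ takes a constant value $y_k$ on each interval $((k-1)/2,k/2]$, and $y_1=y_2=\ell$. Letting $s\downarrow k/2$ in (5.2) gives
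$$y_{k+1}\le\frac r2\big(y_k+y_{k-1}-(k-2)c\big)+\varepsilon\qquad(k\ge2).$$

Define $\alpha\in(0,1)$ by $r\alpha(1+\alpha)=2$. Multiply the inequality by $\alpha^k$ and sum over $2\le k\le T$. For $3\le j\le T+1$, the coefficient of $y_j$ on the right is at most $\alpha^{j-1}$, which is its coefficient on the left. Drop these terms, and let $T\to\infty$ and $\varepsilon\to0$. We get
$$\frac{c\,\alpha^3}{(1-\alpha)^2}\le\ell\,(2\alpha^2+\alpha^3),$$
which is equivalent to
$$\frac{2}{\alpha(1+\alpha)}\ge1+\frac{c}{\ell(1-\alpha^2)}.$$
Since $\Lambda(x)\le x$, comparison with (1.2) gives $\alpha\le\beta$. Hence $r\ge\hat r$, a contradiction. $\square$

### 5.2. An Optimal Algorithm for Linear Valuations

Let $r=r_{\rm lin}$, with $\theta$ as in (1.3). We construct a function that satisfies (5.2) with equality and with $\varepsilon=0$. Put
$$y(s)=0\ \ (s\le0),\qquad y(s)=\ell\ \ (0<s\le1/r),\qquad y(s)=\ell e^{rs-1}\ \ (1/r\le s\le1).$$
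Extend $y$ continuously, one unit interval at a time, by solving
$$y'(s)=r\big(y(s)-y(s-1)-c\big)\qquad(s>1).\tag{5.3}$$
Define $P$ by (5.1). Then $y=rP$ on $[1/r,\infty)$, because the two sides agree at $1/r$ and have the same derivative.

**Lemma 5.2.** *The function $y$ is strictly increasing on $[1/r,\infty)$, and $y(s)-y(s-1)>c$ for $s>1$.*

*Proof.* For $s>1$, let
$$H(s)=r\int_{s-1}^se^{\theta(s-1-u)}y'(u)\,du,\qquad\delta(s)=y'(s)-H(s).$$
The function $\delta$ is continuous. Outside finitely many points,
$$y''(s)=ry'(s)-ry'(s-1),\qquad H'(s)=re^{-\theta}y'(s)-ry'(s-1)+\theta H(s).$$
Since $r(1-e^{-\theta})=\theta$, it follows that $\delta'=\theta\delta$. Direct computation gives
$$y'(1+)=r(\ell e^{r-1}-\ell-c),\qquad H(1+)=r\ell\big(e^{r-1}-e^{\theta-1+e^{-\theta}}\big),$$
and these are equal by (1.3). Hence $y'=H$ on $(1,\infty)$.

We have $y'=0$ on $(0,1/r)$ and $y'>0$ on $(1/r,1)$, so $y'(1+)=H(1+)>0$. At a first zero of $y'$ in $(1,\infty)$, the integral $H$ would be positive, which is impossible. Thus $y'>0$ on $(1,\infty)$. The second assertion follows from (5.3). $\square$

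*Proof of Theorem 1.3(iii).* Let $v(X)=\sum_{i\in X}w(i)$, and reject all loops. Every other element has $w(i)\ge\ell$. By Lemma 5.2, there is a unique $s_i\ge1/r$ with $y(s_i)=w(i)$.

Draw $U$ uniformly from $(0,1]$, and give element $i$ the level
$$k_i=\big|\{j\in\mathbb Z\mid j\ge0,\ U+j\le s_i\}\big|.$$
Reject the elements of level $0$. Run Greedy on the others, using the levels as linear weights, and let $B$ be its output.

For the set currently held, consider the sum of $k_i-1$ over its elements. An addition does not decrease this sum, and an exchange increases it by at least $1$. So there are at most $\sum_{i\in B}(k_i-1)$ cancellations. Since $w(i)\ge y(U+k_i-1)$, the payoff is at least $\sum_{i\in B}\varphi(k_i)$, where
$$\varphi(k)=y(U+k-1)-c\,(k-1)^+ .$$

We have $\varphi(0)=0$, and $\varphi$ is increasing by Lemma 5.2. Whether a matroid base has maximum weight depends only on the order of the weights. Therefore
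$$\sum_{i\in B}\varphi(k_i)\ge\sum_{i\in B^*}\varphi(k_i)$$
for a fixed offline optimum $B^*$.

Finally, $U+k_i-1$ is uniform on $(s_i-1,s_i]$, and $\mathbb E[(k_i-1)^+]=(s_i-1)^+$. Hence $\mathbb E[\varphi(k_i)]=P(s_i)=w(i)/r$. Summing over $B^*$ completes the proof. $\square$

## 6. Non-uniform Cancellation Costs

*Proof of Theorem 1.4.* Put $b=1+\sqrt{1+1/f}$. Let $S$ be the set of all elements accepted so far, including those since canceled, and define
$$u_S(X)=v(X)+b\,c(X\cap S).$$
This function is M$^\natural$-concave and nondecreasing on $\mathcal F$, so Lemma 2.3 applies to it.

The algorithm holds an optimal base $B$ of $S$ with respect to $u_S$. When $i$ arrives, it uses Lemma 2.3(ii) to compute an optimal base $B'$ of $S+i$ with respect to $u_S$. If $u_S(B')>u_S(B)$, it accepts $i$ and moves to $B'$. Otherwise it rejects $i$. After an acceptance we have $i\in B'$, so $B'$ is also optimal with respect to $u_{S+i}$, and the invariant is preserved.

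Let $S$ and $B$ now denote the final sets, and put $u=u_S$. Accepting $i$ raised the modified value of the held set by more than $bc_i$. Hence
$$v(B)+b\,c(B)=u(B)\ge b\,c(S).$$
So $c(S\setminus B)\le v(B)/b$, and the payoff is at least $(1-1/b)\,v(B)$.

Let $G(T)=\max_{X\subseteq T}u(X)$. Suppose that $i$ was rejected when the accepted set was $S'$. The functions $u$ and $u_{S'}$ agree on subsets of $S'+i$, so $G(S'+i)=G(S')$. Since $G$ is nondecreasing and submodular, it follows that $G(N)=G(S)$. Therefore
$$\mathrm{OPT}\le G(N)=u(B)\le(1+bf)\,v(B).$$
The algorithm thus has competitive ratio
$$\frac{b(1+bf)}{b-1}=1+2f+2\sqrt{f(1+f)}.\qquad\square$$

## 7. Concluding Remarks

The optimal randomized ratio for the M$^\natural$-concave buyback problem lies in $[r_{\rm lin},\hat r]$, an interval of length less than $1.1$. We have not determined its exact value.

As $c/\ell\to\infty$, the endpoints are $\ln(c/\ell)+1+o(1)$ and $\ln(c/\ell)+2+o(1)$. As $c/\ell\to0$, expanding the defining equations gives
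$$r^*-1\sim\sqrt{\frac c\ell},\qquad \hat r-1\sim\sqrt{\frac{3c}{4\ell}},\qquad r_{\rm lin}-1\sim\sqrt{\frac{c}{2\ell}} .$$
By Theorem 1.3(ii), any further improvement for small $c/\ell$ needs more than one fair random bit. A natural approach is to couple more than two solutions, which would require a suitable replacement for Lemma 4.4.

## References

[1] B.V. Ashwinkumar, R. Kleinberg, Randomized online algorithms for the buyback problem, in: WINE 2009, LNCS 5929, pp. 529–536.

[2] M. Babaioff, J.D. Hartline, R.D. Kleinberg, Selling ad campaigns: online algorithms with cancellations, in: EC 2009, pp. 61–70.

[3] F. Constantin, J. Feldman, S. Muthukrishnan, M. Pál, An online mechanism for ad slot reservations with cancellations, in: SODA 2009, pp. 1265–1274.

[4] F. Ekbatani, Y. Feng, R. Niazadeh, Online resource allocation with cancellations, arXiv:2210.11570.

[5] F. Ekbatani, R. Niazadeh, P. Nuti, J. Vondrák, Prophet inequalities with cancellation costs, arXiv:2404.00527.

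[6] R. El-Yaniv, A. Fiat, R.M. Karp, G. Turpin, Optimal search and one-way trading online algorithms, Algorithmica 30 (2001) 101–139.

[7] Y. Filmus, J. Ward, Monotone submodular maximization over a matroid via non-oblivious local search, SIAM J. Comput. 43 (2014) 514–542.

[8] S. Fujishige, Z. Yang, A note on Kelso and Crawford's gross substitutes condition, Math. Oper. Res. 28 (2003) 463–469.

[9] S. Fukuda, A. Shioura, T. Tokuyama, Buyback problem with discrete concave valuation functions, Discrete Optim. 26 (2017) 78–96.

[10] S.P.Y. Fung, C.K. Poon, F. Zheng, Improved randomized online scheduling of intervals and jobs, arXiv:1204.2933.

[11] Y. Kawase, X. Han, K. Makino, Unit cost buyback problem, Theory Comput. Syst. 63 (2019) 1185–1206.

[12] K. Murota, Multiple exchange property for M$^\natural$-concave functions and valuated matroids, Math. Oper. Res. 43 (2018) 781–788; theorem numbering as in arXiv:1608.07021.

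[13] K. Murota, A. Shioura, Simpler exchange axioms for M-concave functions on generalized polymatroids, Japan J. Indust. Appl. Math. 35 (2018) 235–259.
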